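# Volatility Spillovers under Latent Confounding: High-Frequency Identification and Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted volatility network may reflect transmission between assets, or latent factors that drive them all. We show that high-frequency data can separate the two. Log spot variances follow a linear continuous-time network whose drift contains a latent process. This process may combine any number of factors with arbitrary mean-square continuous dynamics, provided it does not react instantaneously to the volatility shocks. Omitting it biases the instantaneous response matrix by a *symmetric* matrix. Hence, with uncorrelated shocks, both directed edges between two assets are identified whenever the ratio of their volatilities of volatility is not constant. No sparsity, low rank, stationarity, or external instrument is needed.

For Gaussian shocks with a deterministic, Lipschitz, nondegenerate covariance and an exogenous latent process, we find the identified set exactly. In that setting, even exact spot variances on a fixed grid leave the network completely unidentified.

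For estimation we assume such shocks, a latent process of Hölder order $H\le1/2$, a relevance condition, and prices without drift, jumps, leverage, or noise. From $m$ returns on each of $T\le m^2$ days, a fixed-dimensional network is estimated at the rate $T^{-2H/(4H+1)}+(Tm^2)^{-2H/(4H+5)}$. A matching lower bound holds for uncorrelated shocks. Undersmoothed Wald intervals are valid uniformly over networks and latent processes in this class.

## 1 Introduction

This paper asks whether directed volatility transmission can be distinguished from exposure to unobserved common causes. One asset's volatility may predict another's because it moves it. It may also do so because it carries early information about a funding condition, a macroeconomic state, or an omitted asset that moves both. Only in the first case is the asset a source of risk.

Connectedness measures built from vector autoregressions describe prediction (Diebold and Yilmaz, 2012; Barigozzi and Brownlees, 2019). The network realized GARCH–Itô model of Song (2026), which extends Song et al. (2021), places an unknown directed and signed network inside the law of integrated volatility. There, intraday returns measure each day's volatility, and the network is learned from variation across days. In Song's application the full-sample network is the off-diagonal part of a rank-one matrix and Energy is a net transmitter. Song cautions that this is not a causal finding. Section 3.1 shows that one latent factor, with no transmission at all, produces an apparent network of the same form. Jung and Lee (2026) study a related spurious effect in Hawkes processes.

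Existing remedies restrict the latent variables or the graph. Jalali and Sanghavi (2012) need a sparse network and few latent series. Geiger et al. (2015) obtain point identification when the shocks are independent and non-Gaussian, and the observed series and at most as many hidden series form a joint VAR(1). Recent results for diffusions use instrumental processes or graphical restrictions (Pennig et al., 2026; Garcez Vicente and Salehkaleybar, 2026).

Identification through heteroskedasticity (Rigobon, 2003; Hipp, 2020) recovers contemporaneous coefficients. The closest result of that kind is by Rothenhäusler et al. (2015). Their variance-ratio condition resembles ours, but their model is static and the latent variables must have the same law in every regime. That requirement is hard to accept for volatility, where common factors change most in a crisis. Wang et al. (2026) use shifts in diffusion coefficients for a different purpose, the recovery of latent coordinates.

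Our main result identifies the network without any model for the latent process. Let $A$ be the drift matrix of the log spot variances and $\Sigma_t$ the covariance rate of their shocks. Omitted information changes the instantaneous response $A\Sigma_t$ by a conditional covariance matrix. Since a covariance matrix is symmetric, the net flow
$$A\Sigma_t-\Sigma_tA^\top$$
is unaffected, at every date. If $\Sigma_t$ varies enough, these net flows determine every off-diagonal entry of $A$. The law of the latent process may change together with $\Sigma_t$. The substantive assumption concerns timing: the latent process may respond to volatility, but not instantaneously. We also allow up to $N-1$ common shocks to which it does respond instantaneously, with constant coefficients.

The covariance term is familiar from the filtering equation of Fujisaki et al. (1972). Antisymmetric statistics are also used in neuroscience to guard against instantaneous mixing of independent sources (Nolte et al., 2008; Winkler et al., 2016). To our knowledge, the resulting identification of the whole network, its converse, and the estimation theory below are new.

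The second group of results concerns discretely observed prices, under the stronger conditions listed in the abstract. Cross-products of second differences of local log squared returns estimate the net flow with no filtering or factor extraction. Least squares then recovers the network. Its rate cannot be improved when the shocks are uncorrelated, even if their variances are known. Inference needs no support selection and no minimum edge size.

Our model is the continuous-time counterpart of Song's recursion and does not nest it. Transmission here acts throughout the day, whereas there it acts at the day boundary. We make no claim about Song's data.

Section 2 gives the model, Section 3 the identification results, and Section 4 the estimation theory. Section 5 concludes. Appendices A and B contain the proofs.

**Notation.** We write $\|x\|_p$ for the $L^p$ norm of a random variable, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{\mathrm{op},\infty}$ for the maximum absolute row sum. Also $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $P_{\mathrm{off}}(A)=A-\operatorname{diag}(A)$, and $x\wedge y=xy^\top-yx^\top$. A matrix is *hollow* if its diagonal is zero. A random array is $O(a)$ in $L^p$ if every entry has $L^p$ norm at most $Ca$. The values of the positive constants $c,C$ vary between occurrences.

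## 2 Model Setup

Let $X_t$ collect the log prices of $N\ge2$ assets, and let $V_t$ collect their log spot variances. The continuous martingale part of $X_i$ is $\int e^{V_i/2}dB_i$. A continuous price record reveals $V$ through quadratic variation, whatever the price drift, jumps, or leverage.

On a filtration $\mathbb G=(\mathcal G_t)$ satisfying the usual conditions, let
$$dV_t=b_t\,dt+dZ_t,\qquad b_t=AV_t+f_t. \tag{1}$$
The network is $M=P_{\mathrm{off}}(A)$, and $M_{ij}$ is the direct effect of asset $j$ on asset $i$. The common own persistence in Song (2026) corresponds to $A=M-\kappa I$. The $N$-vector $f_t$ is latent and includes the intercept.

**Assumption 1.** $V_0\in L^2$. The process $Z$ is a square-integrable càdlàg martingale with $Z_0=0$ and $\langle Z\rangle_t=\int_0^t\Sigma_s\,ds$. Both $\Sigma$ and $f$ are progressively measurable. The map $t\mapsto\Sigma_t$ is right-continuous in $L^1$, and $t\mapsto f_t$ is right-continuous and locally bounded in $L^2$.

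**Assumption 2.** For every $t$, as $\delta\downarrow0$,
$$\delta^{-1}E\{f_{t+\delta}(Z_{t+\delta}-Z_t)^\top\mid\mathcal G_t\}\to0\quad\text{in }L^1. \tag{2}$$

We call $f$ *exogenous* if its whole path is $\mathcal G_0$-measurable. Then the left side of (2) is zero. Any latent process independent of the shocks can be placed in $\mathcal G_0$. This covers any number of factors with long memory, rough paths, breaks, changing loadings, or asset-specific delays.

Feedback is also allowed. Condition (2) holds if $f$ is a square-integrable Itô semimartingale whose martingale part is orthogonal to $Z$ and whose drift is locally bounded in $L^2$. That drift may depend on the whole history of $V$. Omitted assets with their own shocks are an example. Transmission that passes through omitted variables is thus assigned to $f$, and $M$ measures the direct and immediate channel.

A quantity is *identified* if it has the same value in all models that satisfy Assumptions 1 and 2 and give $V$ the same law. The converse results and the estimation theory use Gaussian shocks.

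**Assumption 3.** $Z_t=\int_0^t\Sigma_s^{1/2}dW_s$ for a $\mathbb G$-Brownian motion $W$. The function $\Sigma$ is deterministic. For a constant $L\ge1$, $\Sigma_t\succeq I/L$, and the entries of $\Sigma$ are bounded by $L$ and $L$-Lipschitz.

An intraday pattern in the volatility of volatility is the leading example.

## 3 Network Structure and Identification

### 3.1 The effect of omitted information

Let $\mathbb H=(\mathcal H_t)$ be a subfiltration of $\mathbb G$ that satisfies the usual conditions and to which $V$ is adapted. An observer with this information sees the drift $b^{\mathbb H}_t=E(b_t\mid\mathcal H_t)$, taken in its optional version, and the shocks $Z^{\mathbb H}_t=V_t-V_0-\int_0^tb_s^{\mathbb H}ds$. Define that observer's instantaneous response matrix by the $L^1$ limit
$$R_t^{\mathbb H}=\lim_{\delta\downarrow0}\delta^{-1}E\{b^{\mathbb H}_{t+\delta}(Z^{\mathbb H}_{t+\delta}-Z^{\mathbb H}_t)^\top\mid\mathcal H_t\}.$$
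Its $(i,j)$ entry measures how a surprise in the volatility of asset $j$ revises the expected growth of the volatility of asset $i$.

A superscript $V$ refers to the usual augmentation $(\mathcal F^V_t)$ of the filtration generated by $V$. Put $\Sigma_t^V=E(\Sigma_t\mid\mathcal F_t^V)$, which equals $\Sigma_t$ when $V$ is continuous.

**Theorem 1.** *Let $dV=b\,dt+dZ$, where $Z$ is a square-integrable martingale and $b$ is any progressively measurable process that is right-continuous and locally bounded in $L^2$. If $R_t^{\mathbb G}$ exists, then so does $R_t^{\mathbb H}$, and*
$$R_t^{\mathbb H}=E(R_t^{\mathbb G}\mid\mathcal H_t)+\operatorname{Var}(b_t\mid\mathcal H_t). \tag{3}$$
*In particular, in model (1) under Assumptions 1 and 2,*
$$R_t^V=A\Sigma_t^V+\operatorname{Var}(f_t\mid\mathcal F_t^V),\qquad J_t:=R_t^V-R_t^{V\top}=A\Sigma_t^V-\Sigma_t^VA^\top. \tag{4}$$
*Both $J_t$ and $\Sigma^V_t$ are functionals of the path of $V$ that are determined by its law.*

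For continuous $V$ and a semimartingale drift, (3) is the gain term of the classical filtering equation. We give a direct proof because $f$ need not be a semimartingale and $V$ may jump.

To see the bias, take $A=-\kappa I$, diagonal $\Sigma_t$ as in Assumption 3, and $f_t=\lambda g_t$ with a scalar factor $g_t$ and positive loadings. There is no transmission. Yet the observer's drift responds to shocks through the matrix $R_t^V\Sigma_t^{-1}$, whose off-diagonal part is
$$\operatorname{Var}(g_t\mid\mathcal F^V_t)\,P_{\mathrm{off}}(\lambda\lambda^\top\Sigma_t^{-1}).$$
This is a projected rank-one network with no sparse component. The asset with the smallest volatility of volatility appears to be a net transmitter to every other asset. In contrast, $J_t=0$.

### 3.2 The identified set

Define the linear space
$$\mathcal N=\{\Delta\in\mathbb R^{N\times N}:\ \Delta\Sigma_t^V\text{ is symmetric a.s. for every }t\}.$$

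**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If another model satisfies these assumptions, has drift matrix $A'$, and gives $V$ the same law, then $A'-A\in\mathcal N$.*

*(ii) Suppose also that Assumption 3 holds and $f$ is exogenous. For every $\Delta\in\mathcal N$ and all sufficiently large $\kappa$, some model with drift matrix $A+\Delta-\kappa I$, the same $\Sigma$, and an exogenous latent process gives $V$ the same law. The identified set for the network is therefore exactly $M+P_{\mathrm{off}}(\mathcal N)$.*

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose $\Sigma_t^V$ is diagonal with positive diagonal entries. Then $M_{ij}$ and $M_{ji}$ are identified unless, for some constant $\lambda$, $\Sigma^V_{ii,t}=\lambda\Sigma^V_{jj,t}$ a.s. for every $t$. In that exceptional case $M_{ij}-\lambda M_{ji}$ is identified. Under the conditions of Theorem 2(ii), nothing more about the pair is.*

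*(ii) Suppose the supports of the matrices $\Sigma^V_t$, $t\ge0$, together contain three matrices in general position, meaning outside a fixed Lebesgue-null set of symmetric triples. Then $A$ is identified up to adding a multiple of $I$. In particular, $M$ is identified.*

Pervasive low-rank spillovers are therefore as identifiable as sparse ones. What remains confounded is the common level of own persistence, as Theorem 2(ii) shows with $\Delta=0$.

This loss does not affect connectedness at a given horizon. The counterpart of Song's horizon-$u$ response is $\Phi(u)=e^{uA}M$. The to, from, net, and total shares are ratios of sums of the $|\Phi_{ij}(u)|$. Adding a multiple of $I$ to $A$ multiplies $\Phi(u)$ by a positive scalar. Under Corollary 1(ii), all these shares are thus identified at every horizon at which they are defined. Shares of responses cumulated over horizons generally depend on the one unidentified scalar.

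The next result shows the role of in-fill observation.

**Proposition 1.** *Under the conditions of Theorem 2(ii), fix any $m\ge1$ and any hollow $M'$. Some model with network $M'$, the same $\Sigma$, and an exogenous latent process gives the sequence $(V_{j/m})_{j\ge0}$ the same law.*

Thus an infinitely long record of exact spot variances on a fixed grid places no restriction on the network, even when $\Sigma$ is known.

### 3.3 Common shocks with their own dynamics

Assumption 2 fails if a common shock moves several volatilities on impact and also moves the latent process. Such shocks can be admitted when their coefficients are constant.

**Assumption 2′.** $\Sigma_t=\Sigma_t^e+\Lambda S_t\Lambda^\top$, where $\Sigma_t^e$ is diagonal and $S_t$ is symmetric. The constant matrix $\Lambda$ has full column rank, and its column space contains no coordinate vector. The left side of (2) converges in $L^1$ to $\Gamma S_t\Lambda^\top$ for a constant matrix $\Gamma$.

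This allows up to $N-1$ common shocks, with covariance rate $S_t$, impact $\Lambda$, and an unrestricted effect $\Gamma$ on the drift. For example, adding $\Lambda F_t$ to the log variances, where $F$ is an independent Ornstein–Uhlenbeck factor with drift matrix $A_F$, gives $\Gamma=\Lambda A_F-A\Lambda$.

**Proposition 2.** *Consider all models that satisfy Assumptions 1 and 2′, with $\Lambda$, $\Gamma$, and their dimensions unknown. Within this class, $M_{ij}$ is identified unless $\Sigma^V_{jj,t}$ equals, a.s. for every $t$, one fixed linear combination of $\Sigma^V_{ii,t}$ and the off-diagonal entries of $\Sigma^V_t$.*

## 4 Estimation and Asymptotic Properties

### 4.1 High-frequency statistics

We observe the returns $r_j=X_{j/m}-X_{(j-1)/m}$ for $j\le mT$.

**Assumption 4.** For some $H\in(0,1/2]$, the following conditions hold.

(i) $dX_{i,t}=e^{V_{i,t}/2}dB_{i,t}$. The Brownian motion $B$ is independent of $\mathcal G_\infty$ and has unit variances and a constant correlation matrix $\Upsilon\succeq I/L$.

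(ii) $\|A\|_{\mathrm{op},\infty}\le L$, $\|V_{i,t}\|_{12}+\|f_{i,t}\|_{12}\le L$, and $\|f_{i,t}-f_{i,s}\|_4\le L|t-s|^H$.

(iii) For $u<v\le t\le u+1$,
$$\|E\{f_{i,t}(Z_{j,v}-Z_{j,u})\mid\mathcal G_u\}\|_2\le L(v-u)(t-u)^{2H}.$$

Part (iii) quantifies Assumption 2 and holds trivially for exogenous $f$. No stationarity or mixing is imposed.

Divide the sample into blocks of $k$ returns, each of length $h=k/m$. With logarithms and squares taken coordinatewise, put
$$Y_l=\frac1k\sum_{j=(l-1)k+1}^{lk}\log r_j^2,\qquad D_l=Y_{l+3}-2Y_{l+2}+Y_{l+1}.$$
For $l=0,\dots,n-1$, where $n=\lfloor T/h\rfloor-3$, define
$$\xi_l=\frac{6}{5h^2}\,D_{l+1}\wedge D_l,\qquad \chi_l=\frac1h\operatorname{sym}\{(Y_{l+4}-Y_{l+2})(Y_{l+3}-Y_{l+1})^\top\}.$$
Here $\operatorname{sym}(G)=(G+G^\top)/2$. These are noisy measurements of $J_{lh}$ and $\Sigma_{lh}$. The second is a volatility-of-volatility statistic in the spirit of Vetter (2015).

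Choose deterministic weights $w_1,\dots,w_q$ with $|w_a|\le1$, such as indicators of times of day. Set
$$\widehat J_a=\frac1n\sum_lw_a(lh)\xi_l,\qquad \widehat\Sigma_a=\frac1n\sum_lw_a(lh)\chi_l.$$
Let $\bar J_a$ and $\bar\Sigma_a$ be the same averages of $J_{lh}$ and $\Sigma_{lh}$. The estimator $\widehat M$ is the minimum-norm solution of
$$\min_{\Delta\text{ hollow}}\ \sum_{a=1}^q\|\widehat J_a-\Delta\widehat\Sigma_a+\widehat\Sigma_a\Delta^\top\|_F^2, \tag{5}$$
with its entries clipped to $[-2L,2L]$. Clipping serves only to give finite moments.

**Assumption 5.** Either $A$ has a constant diagonal or $\Sigma_t$ is diagonal. The weight vector satisfies $n^{-1}\sum_lw(lh)w(lh)^\top\succeq I/L$. For every hollow $\Delta$,
$$\sum_a\|\Delta\bar\Sigma_a-\bar\Sigma_a\Delta^\top\|_F^2\ge\|\Delta\|_F^2/L. \tag{6}$$

With diagonal $\Sigma_t$ and two regimes, (6) says that each pairwise variance ratio differs between the regimes.

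### 4.2 Network recovery

Define
$$v_h=(Th)^{-1/2}+(Tm^2h^5)^{-1/2},$$
$$h_*=\max\{T^{-1/(4H+1)},(Tm^2)^{-1/(4H+5)}\},\qquad \rho_{T,m}=h_*^{2H}.$$

**Theorem 3.** *Let Assumptions 1, 3, and 4 hold.*

*(i) For $h\le1/4$ and $T\ge2$, with constants that depend only on $(H,L)$,*
$$\widehat J_a-\bar J_a=O(h^{2H}+k^{-3/2}+v_h),\qquad\widehat\Sigma_a-\bar\Sigma_a=O(h+hv_h)\qquad\text{in }L^2.$$

*(ii) Let $k=\lceil mh_*\rceil$, let Assumption 5 hold, and let $T\le m^2$ be sufficiently large. Then*
$$\max_{i\ne j}\|\widehat M_{ij}-M_{ij}\|_2\le C\rho_{T,m},$$
*where $C$ depends only on $(H,L,N,q)$. If $\Sigma_t$ is diagonal and $\widehat\Sigma_a$ is replaced by its diagonal in (5), then $C$ does not depend on $N$. The bound for a given pair then needs (6) only for $\Delta$ supported on that pair.*

**Theorem 4.** *Fix any diagonal $\Sigma$ that satisfies Assumption 3 with constant $L_0$. There are $c,L_1>0$, depending only on $(H,L_0)$, such that for $L\ge L_1$ and $1\le T\le m^2$,*
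$$\inf_{\widetilde M}\ \sup P\{|\widetilde M_{12}-M_{12}|\ge c\rho_{T,m}\}\ge1/4.$$
*The infimum is over all estimators based on the returns and on knowledge of $\Sigma$. The supremum is over models with this $\Sigma$ and exogenous $f$ that satisfy Assumptions 1, 3, and 4.*

The minimax rate has two regimes. When $T\le m^{2H+1/2}$, it is $T^{-2H/(4H+1)}$ and finer sampling does not improve it. Beyond that point the measurement of volatility is the constraint. For latent factors as rough as Brownian motion, the rate is $T^{-1/3}+(Tm^2)^{-1/7}$. The loss relative to $T^{-1/2}$ is unavoidable in this class.

### 4.3 Connectedness inference

Let $\widehat{\mathcal L}$ map a hollow $\Delta$ to $(\Delta\widehat\Sigma_a-\widehat\Sigma_a\Delta^\top)_{a\le q}$. For a hollow $G\ne0$, put $(\widehat\Gamma_a)_{a\le q}=\widehat{\mathcal L}(\widehat{\mathcal L}^*\widehat{\mathcal L})^{-1}G$ and
$$\widehat x_l=\sum_aw_a(lh)\langle\widehat\Gamma_a,\xi_l\rangle,\qquad\widehat s_G^{\,2}=\frac1{n^2}\sum_{|l-l'|\le3}\widehat x_l\widehat x_{l'}.$$

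**Theorem 5.** *Fix $(H,L,N,q)$. Let $T\to\infty$, $v_h\to0$, and $h^{2H}+k^{-3/2}=o(v_h)$. Uniformly over models that satisfy Assumptions 1 and 3–5, $\widehat s_G^{\,2}$ is well defined and positive with probability tending to one, and*
$$\langle G,\widehat M-M\rangle/\widehat s_G\xrightarrow{d}\mathrm N(0,1).$$
*If $T\le m^2$, the choice $k=\lceil mh_*/\log T\rceil$ satisfies the bandwidth conditions.*

**Corollary 2.** *Under the conditions of Theorem 5, the Wald test of zero signed net transmission, $\sum_j(M_{ji}-M_{ij})=0$, has uniformly correct asymptotic size. The Bonferroni rectangle for the entries of $M$ has uniform asymptotic coverage at least its nominal level. So does its image under any function of $M$.*

When $A$ has a constant diagonal, these functions include the horizon-$u$ connectedness shares. The resulting sets may be conservative, but they remain valid when edges or responses are zero or close to zero.

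## 5 Conclusion

At short lags, omitted information biases volatility responses symmetrically. Under a timing restriction, the net flow is therefore identified whatever the number and dynamics of the latent factors. Sufficient variation in the volatility of volatility then identifies the whole directed and signed network.

The positive identification results allow jumps, leverage, and stochastic volatility of volatility. The estimation theory does not. It also excludes price drift, microstructure noise, and the common-shock effects of Section 3.3, and its bandwidth depends on $H$. Removing these restrictions and assessing finite-sample accuracy remain open.

## Appendix A. Proofs for Identification Results

### A.1 Proof of Theorem 1

The increment
$$Z^{\mathbb H}_{t+\delta}-Z^{\mathbb H}_t=Z_{t+\delta}-Z_t+\int_t^{t+\delta}(b_u-b_u^{\mathbb H})\,du$$
is $\mathcal H_{t+\delta}$-measurable. We may therefore replace $b^{\mathbb H}_{t+\delta}$ by $b_{t+\delta}$ in the definition of $R^{\mathbb H}_t$. The expression under the limit becomes
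$$\delta^{-1}E\{b_{t+\delta}(Z_{t+\delta}-Z_t)^\top\mid\mathcal H_t\}+E\Big\{b_{t+\delta}\,\delta^{-1}\!\int_t^{t+\delta}(b_u-b_u^{\mathbb H})^\top du\,\Big|\,\mathcal H_t\Big\}.$$
The first term tends to $E(R_t^{\mathbb G}\mid\mathcal H_t)$ in $L^1$.

For the second, write $b_u^{\mathbb H}=E(b_u-b_t\mid\mathcal H_u)+E(b_t\mid\mathcal H_u)$. Right-continuity of $b$ and reverse martingale convergence give $b_u^{\mathbb H}\to b_t^{\mathbb H}$ in $L^2$ as $u\downarrow t$. The second term therefore tends in $L^1$ to
$$E\{b_t(b_t-b_t^{\mathbb H})^\top\mid\mathcal H_t\}=\operatorname{Var}(b_t\mid\mathcal H_t).$$
This proves (3).

In model (1), variation of constants shows that $V$ is continuous in $L^2$, so $b$ has the required regularity. Moreover,
$$E\{V_{t+\delta}(Z_{t+\delta}-Z_t)^\top\mid\mathcal G_t\}=E\Big\{\int_t^{t+\delta}\Sigma_u\,du+\int_t^{t+\delta}b_u\,du\,(Z_{t+\delta}-Z_t)^\top\Big|\,\mathcal G_t\Big\}.$$
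The last product is $o(\delta)$ in $L^1$ by Cauchy–Schwarz. With (2), this gives $R_t^{\mathbb G}=A\Sigma_t$. Since $V_t$ is $\mathcal F_t^V$-measurable, (4) follows.

Finally, $b_t^V$ is the $L^2$ limit of $\delta^{-1}E(V_{t+\delta}-V_t\mid\mathcal F^V_t)$. Likewise, $\Sigma_t^V$ is the $L^1$ limit of $\delta^{-1}E\{(V_{t+\delta}-V_t)(V_{t+\delta}-V_t)^\top\mid\mathcal F^V_t\}$. These limits, and hence $Z^V$ and $R^V$, can be computed on path space from the law of $V$. ∎

### A.2 Proof of Theorem 2

For (i), realize $J_t$ and $\Sigma_t^V$ on path space. They are the same for both models. Subtracting the two versions of (4) shows that $(A'-A)\Sigma_t^V$ is symmetric.

For (ii), we construct a latent process that follows the original network and is tracked by the observed volatilities.

*Step 1: Coefficients.* Put $K=\Delta-\kappa I$, $A'=A+K$, and
$$\Pi_t=-K^{-1}\Sigma_t,\qquad Q_t=\Sigma_t+\dot\Pi_t-A\Pi_t-\Pi_tA^\top.$$
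Because $K\Sigma_t=\Sigma_tK^\top$, the matrix $\Pi_t$ is symmetric and
$$K\Pi_t=\Pi_tK^\top=-\Sigma_t. \tag{7}$$
Uniformly in $t$, $\Pi_t=\Sigma_t/\kappa+O(\kappa^{-2})$, and $\dot\Pi_t=O(\kappa^{-1})$ almost everywhere. Hence $\Pi_t$ and $Q_t$ are positive definite for large $\kappa$.

*Step 2: The alternative model.* Take $\eta_0\sim\mathrm N(0,\Pi_0)$ and a Brownian motion $W'$, independent of each other and of $\mathcal G_\infty$. Put $Z'=\int Q^{1/2}dW'$ and define
$$dU_t=(AU_t+f_t)\,dt+dZ'_t,\qquad U_0=V_0-\eta_0,\qquad f'_t=f_t-KU_t.$$
Add $(\eta_0,W')$ to the initial $\sigma$-field. Then $W$ remains a Brownian motion, and $f'$ is exogenous and satisfies Assumption 1.

Let $V'$ solve $dV'=(A'V'+f')\,dt+dZ$ with $V'_0=V_0$. Put $\eta=V'-U$ and $\widetilde Z=Z+\int K\eta\,dt$. Then
$$d\eta=A'\eta\,dt+dZ-dZ',\qquad dV'=(AV'+f)\,dt+d\widetilde Z. \tag{8}$$

*Step 3: The law of $\widetilde Z$.* The pair $(\eta,\widetilde Z)$ is centered Gaussian and independent of $(V_0,f)$. The variance of $\eta_t$ solves
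$$\dot P=A'P+PA'^\top+\Sigma+Q,\qquad P_0=\Pi_0.$$
By (7), $\Pi$ solves the same equation, so $\operatorname{Var}(\eta_t)=\Pi_t$.

Next, $\Theta_t=E(\eta_t\widetilde Z_t^\top)$ satisfies $\Theta_0=0$ and
$$\dot\Theta=A'\Theta+\Pi K^\top+\Sigma=A'\Theta.$$
Thus $\Theta\equiv0$, and $E(\eta_t\widetilde Z_s^\top)=e^{A'(t-s)}\Theta_s=0$ for $s\le t$. It follows that
$$E\{(\widetilde Z_t-\widetilde Z_s)\widetilde Z_s^\top\}=0,\qquad \frac d{dt}\operatorname{Var}(\widetilde Z_t)=K\Theta_t+\Theta_t^\top K^\top+\Sigma_t=\Sigma_t.$$
So $(V_0,f,\widetilde Z)$ has the law of $(V_0,f,Z)$. By (8), $V'$ has the law of $V$. ∎

### A.3 Proof of Corollary 1

In (i), $\Delta\in\mathcal N$ means that $\Delta_{ij}\Sigma^V_{jj,t}=\Delta_{ji}\Sigma^V_{ii,t}$ for every pair. If the two variances are not proportional, this forces $\Delta_{ij}=\Delta_{ji}=0$. Otherwise it is equivalent to $\Delta_{ij}=\lambda\Delta_{ji}$. Apply Theorem 2.

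In (ii), consider the linear conditions that $\Delta S_1$, $\Delta S_2$, and $\Delta S_3$ be symmetric. The identity always solves them. For the triple $(I,\operatorname{diag}(1,\dots,N),\mathbf 1\mathbf 1^\top)$, they force $\Delta$ to be symmetric, then diagonal, then scalar. Hence some minor of order $N^2-1$ of this system is a nonzero polynomial in the triple. Outside its zero set, only multiples of $I$ solve the system. ∎

### A.4 Proof of Proposition 1

Write $V=V^f+G$, where $G_t=\int_0^te^{A(t-s)}dZ_s$ and $V^f$ is $\mathcal G_0$-measurable. Define $G'$ in the same way from $A'=M'-\kappa I$.

The innovations $u_j=G_{j/m}-e^{A/m}G_{(j-1)/m}$ are independent, with covariances uniformly bounded below. For a finitely supported sequence $(a_j)_{j\ge1}$,
$$\sum_ja_j^\top G_{j/m}=\sum_j\tilde a_j^\top u_j,\qquad\text{where }a_j=\tilde a_j-e^{A^\top/m}\tilde a_{j+1}$$
and $\tilde a$ is finitely supported. The variance of this sum is therefore at least $c\sum_j|a_j|^2$, with $c$ free of $\kappa$.

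For large $\kappa$, the operator norm of $e^{A'/m}$ is at most $1/2$, and the innovations of $G'$ have covariance at most $CI/\kappa$. The corresponding variance for $G'$ is then at most $(4C/\kappa)\sum_j|a_j|^2$.

For large $\kappa$, the covariance of $(G_{j/m})$ minus that of $(G'_{j/m})$ is thus positive semidefinite. Let $(F_j)_{j\ge1}$ be a centered Gaussian sequence with this covariance, independent of $\mathcal G_\infty$, and add it to $\mathcal G_0$. Set $F(t)=\sum_jF_j\phi(mt-j)$, where $\phi$ is smooth, supported in $(-1,1)$, and $\phi(0)=1$.

The process $V'=V^f+F+G'$ has the same law as $V$ on the grid. It solves (1) with matrix $A'$ and the exogenous latent process $f'=f+(A-A')V^f+\dot F-A'F$, which satisfies Assumption 1. ∎

### A.5 Proof of Proposition 2

The map $S\mapsto P_{\mathrm{off}}(\Lambda S\Lambda^\top)$ is injective. Indeed, a nonzero diagonal matrix $\Lambda S\Lambda^\top$ would put a coordinate vector in the column space of $\Lambda$. Thus $S_t$ is a fixed linear function of $P_{\mathrm{off}}(\Sigma_t)$.

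The calculation in A.1 now gives $R_t^{\mathbb G}=A\Sigma_t+\Gamma S_t\Lambda^\top$. This is $A\operatorname{diag}(\Sigma_t)$ plus a linear function of $P_{\mathrm{off}}(\Sigma_t)$. By (3),
$$J_{ij,t}=M_{ij}\Sigma^V_{jj,t}-M_{ji}\Sigma^V_{ii,t}+\ell_{ij}\{P_{\mathrm{off}}(\Sigma^V_t)\}$$
for a fixed linear form $\ell_{ij}$. Subtract this identity for two models with the same law. If their values of $M_{ij}$ differ, we obtain the excluded linear relation. ∎

## Appendix B. Proofs for Estimation Results

Put $\mathcal F_s=\mathcal G_s\vee\sigma(B_u:u\le s)$ and $\tau^2=h+1/k$.

### B.1 Moments within one window

**Lemma 1.** *Under the conditions of Theorem 3(i), with $s=lh$, the following bounds hold in $L^2$:*
$$E(\xi_l\mid\mathcal F_s)=J_s+O(h^{2H}+k^{-3/2}),\qquad \xi_l=O(\tau^2/h^2),$$
$$E(\chi_l\mid\mathcal F_s)=\Sigma_s+O(h),\qquad\chi_l=O(\tau^2/h).$$

*Proof. Step 1: Log squared returns.* Call $[(j-1)/m,j/m]$ cell $j$, and write $\operatorname{av}_j$ for the time average over it. Coordinatewise, define
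$$\zeta_j=\frac{r_j}{(m^{-1}\operatorname{av}_je^V)^{1/2}},\qquad\varepsilon_j=\log\zeta_j^2-E\log\zeta_j^2.$$
Given $\mathcal G_\infty\vee\mathcal F_s$, the vectors $\zeta_j$ in cells after $s$ are independent and have standard normal coordinates.

If a function $x$ has oscillation $o$ on the cell, a third-order expansion of its cumulant generating function gives
$$\big|\log\operatorname{av}_je^x-\operatorname{av}_jx-\tfrac12\operatorname{av}_j(x-\operatorname{av}_jx)^2\big|\le o^3/6.$$
On a cell, the oscillations of $Z$ and $\int b$ are $O(m^{-1/2})$ and $O(m^{-1})$ in $L^{12}$. With $q_j=\frac12\operatorname{av}_j(Z-\operatorname{av}_jZ)^2$, we obtain
$$\log\operatorname{av}_je^V=\operatorname{av}_jV+q_j+O(m^{-3/2})\quad\text{in }L^4.$$
Within $[s,s+4h]$, coordinate $i$ of $Eq_j$ is $\Sigma_{ii,s}/(12m)+O(h/m)$. Young's inequality gives $h/m\le h^3+m^{-3/2}$. The centered vectors $\tilde q_j=q_j-Eq_j$ are independent, are even functions of the increments of $Z$, and are $O(1/m)$ in $L^4$.

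*Step 2: Contrasts.* If $a_1+\dots+a_4=0$, Step 1 gives
$$\sum_{p=1}^4a_pY_{l+p}=\mathsf z+\mathsf b+\mathsf e+\mathsf q+\mathsf r. \tag{9}$$
Here, with $\phi(x)=\sum_pa_p\min\{1,(p-x)_+\}$,
$$\mathsf z=\int_s^{s+4h}\phi\Big(\frac{t-s}h\Big)dZ_t,\qquad\mathsf b=\int_s^{s+4h}\phi\Big(\frac{t-s}h\Big)b_t\,dt.$$
The terms $\mathsf e$ and $\mathsf q$ are the same contrasts of block averages of $\varepsilon_j$ and $\tilde q_j$. The remainder $\mathsf r$ is $\mathcal G_\infty$-measurable. In $L^4$,
$$\mathsf z=O(h^{1/2}),\quad\mathsf b=O(h),\quad\mathsf e=O(k^{-1/2}),\quad\mathsf q=O(m^{-1}k^{-1/2}),\quad\mathsf r=O(m^{-3/2}+h^3). \tag{10}$$
Every contrast is therefore $O(\tau)$ in $L^4$. This proves the two bounds on $\xi_l$ and $\chi_l$ themselves.

For $D_l$, the function $\phi$ is
$$\psi(x)=-x\,1_{[0,1)}(x)+(2x-3)1_{[1,2)}(x)+(3-x)1_{[2,3]}(x).$$
For $D_{l+1}$ it is $\psi(x-1)$. Since $\int\psi=0$ and $b_t-b_s=O(h^H)$ in $L^4$, these two contrasts have the better bound $\mathsf b=O(h^{1+H})$.

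*Step 3: Response of the drift.* Let $s\le u<v\le t\le s+4h$. Variation of constants from time $u$ and Assumption 4(iii) give
$$E\{V_t(Z_v-Z_u)^\top\mid\mathcal G_u\}=(v-u)\{\Sigma_s+O(h)\}\quad\text{in }L^2.$$
Applying Assumption 4(iii) again,
$$E\{b_t(Z_v-Z_u)^\top\mid\mathcal G_u\}=(v-u)\{A\Sigma_s+O(h^{2H})\}.$$
Multiply by the value of $\phi$, sum over a partition of $[s,t]$, and let the mesh vanish. Increments of $Z$ after $t$ are orthogonal to $b_t$, so
$$E(b_t\mathsf z^\top\mid\mathcal F_s)=hA\Sigma_s\int_0^{(t-s)/h}\phi(x)\,dx+O(h^{1+2H})\quad\text{in }L^2. \tag{11}$$

*Step 4: The mean of $\xi_l$.* Use subscripts 0 and 1 for the terms of $D_l$ and $D_{l+1}$. With $\Psi(x)=\int_0^x\psi$, direct integration gives
$$\int\psi(x-1)\Psi(x)\,dx=\frac13+\frac1{12}=\frac5{12},\qquad\int\psi(x)\Psi(x-1)\,dx=-\frac5{12}.$$
By (11),
$$E(\mathsf b_1\wedge\mathsf z_0+\mathsf z_1\wedge\mathsf b_0\mid\mathcal F_s)=\tfrac56h^2J_s+O(h^{2+2H}).$$

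The following products have conditional mean zero:

- $\mathsf z_1\wedge\mathsf z_0$, because $\Sigma_t$ is symmetric.
- Products of $\mathsf e$ with any $\mathcal G_\infty$-measurable term.
- Products of $\mathsf q$ with $\mathsf z$, by parity.
- $\mathsf e_1\wedge\mathsf e_0$ and $\mathsf q_1\wedge\mathsf q_0$, because different cells are uncorrelated and $x\wedge x=0$.

After division by $h^2$, the remaining products are bounded in $L^2$ using (10). The product $\mathsf b_1\wedge\mathsf b_0$ gives $O(h^{2H})$. Products of $\mathsf b$ with $\mathsf q$ give $O(h^Hk^{-3/2})$. Products of $\mathsf r$ with $\mathsf z,\mathsf b,\mathsf q$, or $\mathsf r$ give $O(k^{-3/2}+h^{3/2})$. This proves the claim for $\xi_l$.

*Step 5: The mean of $\chi_l$.* Its two contrasts share no block, so the products of $\mathsf e$ with $\mathsf e$ and of $\mathsf q$ with $\mathsf q$ have conditional mean zero. The second and third cancellations above also apply.

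The two functions $\phi$ have inner product one. The product of the $\mathsf z$ terms therefore has mean $h\Sigma_s+O(h^2)$. Products of $\mathsf b$ with $\mathsf z$ have conditional mean $O(h^2)$ by (11). All remaining products are $O(h^2)$ by (10), since $1/m\le h$. ∎

### B.2 Proof of Theorem 3

The variable $\xi_l$ is $\mathcal F_{(l+4)h}$-measurable. Within each residue class of $l$ modulo 4, the terms $\xi_l-E(\xi_l\mid\mathcal F_{lh})$ are martingale differences. Their weighted average is $O(\tau^2h^{-2}n^{-1/2})$ in $L^2$, and $\tau^2h^{-2}n^{-1/2}\asymp v_h$. The same argument applies to $\chi_l$. Lemma 1 now gives (i).

For (ii), define $\mathcal L$ like $\widehat{\mathcal L}$, using $\bar\Sigma_a$. Assumption 5 gives $\bar J=\mathcal LM$ and shows that the least singular value of $\mathcal L$ is at least $L^{-1/2}$. If $\|\widehat{\mathcal L}-\mathcal L\|\le L^{-1/2}/2$, the unclipped solution $\check M$ satisfies
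$$\check M-M=(\widehat{\mathcal L}^*\widehat{\mathcal L})^{-1}\widehat{\mathcal L}^*\{\widehat J-\bar J-(\widehat{\mathcal L}-\mathcal L)M\}. \tag{12}$$
Clipping cannot increase the error. On the complementary event, the clipped error is bounded by a constant, and hence by $C\|\widehat{\mathcal L}-\mathcal L\|$. In both cases,
$$\|\widehat M-M\|_F\le C\sum_a\big(\|\widehat J_a-\bar J_a\|_F+\|\widehat\Sigma_a-\bar\Sigma_a\|_F\big).$$
In the diagonal version, (5) separates into two-parameter problems, and the same argument applies to each pair.

If $T\le m^2$, then $h_*\ge m^{-4/(4H+5)}$. Since $(6+8H)/(4H+5)\le10/7$,
$$(mh_*)^{-3/2}\le m^{-1/14}h_*^{2H}. \tag{13}$$
Also $h_*\le h\le2h_*$ and $v_h\le2h_*^{2H}$. Part (i) completes the proof. ∎

### B.3 Proof of Theorem 4

It suffices to treat $N=2$, since further assets can be made independent of the first two with a law that does not vary. Take $\Upsilon=I$. Extend $\Sigma$ to negative times by $\Sigma_0$, and take $W$ two-sided. Write $\Sigma_1,\Sigma_2$ for the diagonal entries and also for the operators of multiplication by them. Put $h=h_*\in[1/m,1]$ and $\nu=1/h$.

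*Step 1: Filters.* Let $\mathsf G_a$ be convolution with $e^{-at}1_{t>0}$, which has symbol $(a+i\omega)^{-1}$. Put $\mathsf G=\mathsf G_1$. Let $\mathsf K$ be the convolution with symbol
$$\widehat{\mathsf K}(\omega)=\frac{1+\omega^2}{(\nu+i\omega)(\nu^2+\omega^2)}.$$
Then $|\widehat{\mathsf K}|\le|\nu+i\omega|^{-1}$, so $\|\mathsf K\|\le h$ and $\int|\widehat{\mathsf K}|^2\le\pi h$. Comparing both symbols with $(\nu+i\omega)^{-1}$ and using $2H\le1$,
$$\Big|\frac1{1+i\omega}-\widehat{\mathsf K}(\omega)\Big|\le\frac{2\nu}{|1+i\omega|\,|\nu+i\omega|}\le2h^{-2H}(1+\omega^2)^{-1/2-H}. \tag{14}$$

*Step 2: Alternatives.* Let $\theta_0=c_0h^{2H}$ with $c_0\le1/(2L_0^2)$, and let $\theta\in[0,\theta_0]$. By (14), there is a centered stationary Gaussian pair $(g_1,g_2)$ whose two autocovariance operators have symbol $(1+\omega^2)^{-1/2-H}$ and whose cross-covariance operator is $-\theta(\mathsf G-\mathsf K)$. Take it independent of $W$.

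Let $O=\mathsf G\dot Z_2$, and let $O'$ be a copy independent of $(W,g_1,g_2)$. Define $V_i=\mathsf G\Xi_i$, where
$$\Xi_1=\dot Z_1+\theta O+(\theta_0^2-\theta^2)^{1/2}O'+g_1,\qquad\Xi_2=\dot Z_2+\Sigma_2g_2.$$
This is model (1) with $A=-I+\theta e_1e_2^\top$ and
$$f_2=\Sigma_2g_2,\qquad f_1=g_1+(\theta_0^2-\theta^2)^{1/2}O'-\theta\,\mathsf Gf_2.$$
Include $g_1,g_2,O'$, and the past of $W$ in $\mathcal G_0$. Then $f$ is exogenous. Both $V$ and $f$ are Gaussian with bounded variances, and the increments of $f$ have variance at most $C|t-s|^{2H}$. Assumption 4 therefore holds for $L\ge L_1$.

The autocovariances of $\Xi_1$ and $\Xi_2$ do not depend on $\theta$. Their cross-covariance is
$$\theta\,\mathsf G\Sigma_2-\theta(\mathsf G-\mathsf K)\Sigma_2=\theta\,\mathsf K\Sigma_2.$$
Thus $\operatorname{Cov}(V_{1,t},V_{2,s})=\theta\,d(t,s)$, where $d$ is the kernel of
$$\mathsf G\mathsf K\Sigma_2\mathsf G^*=\mathsf G_\nu^2\mathsf G_\nu^*(1-\partial)\Sigma_2\mathsf G^*=\mathsf G_\nu^2\mathsf G_\nu^*(\Sigma_2-\dot\Sigma_2\mathsf G^*).$$
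By scaling, the convolution kernel of $\mathsf G_\nu^2\mathsf G_\nu^*$ is at most $Ch^2e^{-|t|/(2h)}$. Hence
$$|d(t,s)|\le C\{h^2e^{-|t-s|/(2h)}+h^3e^{-|t-s|/4}\}. \tag{15}$$

*Step 3: Finite-dimensional reduction.* Replace the integrated variance of each cell by a left Riemann sum over a finer grid. As that grid is refined, the law of the returns converges weakly to the true law. Total variation is lower semicontinuous under weak convergence, so a bound uniform in the grid suffices.

Let $\mathbf V$ be the vector of grid values, $\ell(r\mid\mathbf V)$ the conditional density of the returns, and $p_\theta(r)=E_\theta\ell(r\mid\mathbf V)$. We bound $\int|\partial_\theta p_\theta|$ in two ways.

*Step 4: Information in the volatility path.* We have $V_{i,t}=\langle u_t,\Xi_i\rangle$, where $u_t(x)=e^{x-t}1_{x<t}$. Let $\mathsf P$ be the orthogonal projection in $L^2(\mathbb R)$ onto the span of the $u_t$ on the grid. Express $\mathbf V$ in an orthonormal basis of this span.

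Its covariance then has diagonal blocks at least $I/L_0$. Its off-diagonal block is $\theta\,\mathsf P\mathsf K\Sigma_2\mathsf P$, of norm at most $1/(2L_0)$. The covariance is thus at least $I/(2L_0)$, and the Gaussian Fisher information is at most $C\|\mathsf K\Sigma_2\mathsf P\|_{\mathrm{HS}}^2$.

The span lies in $L^2[0,T]\oplus\operatorname{span}(u_0)$. This squared Hilbert–Schmidt norm is therefore at most $C(Th+h^2)$. Since $\ell$ does not depend on $\theta$, Cauchy–Schwarz gives
$$\int|\partial_\theta p_\theta|\le C(Th)^{1/2}. \tag{16}$$

*Step 5: Information in the returns.* We use the Gaussian differentiation formula (Price, 1958): for a centered Gaussian vector with covariance $\mathbf C_\theta$,
$$\partial_\theta EF=\tfrac12\sum_{\alpha,\beta}(\partial_\theta\mathbf C_\theta)_{\alpha\beta}\,E\,\partial_\alpha\partial_\beta F.$$
It applies to $F=\ell(r\mid\cdot)$, whose derivatives grow at most exponentially.

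For a grid point $t$ in cell $j$,
$$\partial\log\ell/\partial V_{i,t}=\pi_{i,t}(\zeta_{i,j}^2-1)/2.$$
Here $\zeta_{i,j}$ is the standardized return, and the weights $\pi_{i,t}\propto e^{V_{i,t}}$ sum to one over the cell. Since $\ell$ factors over the two assets,
$$\partial_\theta p_\theta(r)=\frac14E_\theta\Big[\ell(r\mid\mathbf V)\sum_{j,j'}\bar d_{jj'}(\zeta_{1,j}^2-1)(\zeta_{2,j'}^2-1)\Big].$$
The coefficient $\bar d_{jj'}$ depends only on $\mathbf V$ and is a convex combination of the values of $d$ on the pair of cells.

Under $\ell(\cdot\mid\mathbf V)$, the products in the sum are orthogonal and have second moment 4. By (15) and $mh\ge1$, $\sum_{j,j'}\bar d_{jj'}^{\,2}\le CTm^2h^5$. Hence
$$\int|\partial_\theta p_\theta|\le C(Tm^2h^5)^{1/2}. \tag{17}$$

*Step 6: Testing.* By (16) and (17), the total variation distance between the laws at $0$ and $\theta_0$ is at most
$$Cc_0\min\{Th^{4H+1},Tm^2h^{4H+5}\}^{1/2}=Cc_0.$$
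Choose $c_0$ so that this is at most $1/2$. The two models have $M_{12}=0$ and $M_{12}=\theta_0$. Under one of them, any estimator errs by at least $\theta_0/2$ with probability at least $1/4$. ∎

### B.4 Proofs of Theorem 5 and Corollary 2

Uniformity follows by proving the result along an arbitrary sequence of models. The bandwidth conditions imply $h\to0$ and $m\to\infty$. Put $\sigma=\tau^2/h^2$, so that $\sigma/\sqrt n\asymp v_h$.

*Step 1: Linearization.* Let $(\Gamma_a)=\mathcal L(\mathcal L^*\mathcal L)^{-1}G$. These matrices are skew-symmetric, and $\sum_a\|\Gamma_a\|_F^2$ is bounded above and away from zero.

By Theorem 3(i), $\widehat J-\bar J=O_p(v_h)$ and $\widehat{\mathcal L}-\mathcal L=o_p(v_h)$. Hence $\widehat\Gamma_a-\Gamma_a=o_p(1)$, and clipping is inactive with probability tending to one. By (12),
$$\langle G,\widehat M-M\rangle=\sum_a\langle\Gamma_a,\widehat J_a-\bar J_a\rangle+o_p(v_h).$$

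*Step 2: A leading term free of the latent process.* Define $\varepsilon_j^0$ like $\varepsilon_j$, using $\zeta_j^0=\sqrt m(B_{j/m}-B_{(j-1)/m})$. Given $\mathcal G_\infty$, corresponding coordinates of $\zeta_j$ and $\zeta_j^0$ are jointly normal with unit variances and correlation
$$\operatorname{av}_je^{V/2}/(\operatorname{av}_je^V)^{1/2}.$$
This correlation tends to one in probability, uniformly in $j$. The conditional fourth moment of each coordinate of $\varepsilon_j-\varepsilon_j^0$ is a bounded continuous function of the correlation and vanishes at one. Thus $\varepsilon_j-\varepsilon_j^0=o(1)$ in $L^4$, uniformly in $j$. These differences are conditionally independent and centered.

Let $D_l^0=\mathsf z+\mathsf e^0$ be the contrast (9) with $\varepsilon^0$ in place of $\varepsilon$ and the other three terms removed. Define $\xi^0_l$ accordingly. By (10) and the preceding bound, $D_l-D_l^0=o(\tau)$ in $L^4$. Hence $\xi_l-\xi_l^0=o(\sigma)$ in $L^2$.

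Also $E(\xi_l^0\mid\mathcal F_{lh})=0$. Apply Lemma 1 and the martingale argument of B.2 to $\xi_l-\xi_l^0$. This gives
$$\langle G,\widehat M-M\rangle=\frac1n\sum_lx_l+o_p(v_h),\qquad x_l=\sum_aw_a(lh)\langle\Gamma_a,\xi_l^0\rangle.$$
The $x_l$ are centered, 3-dependent, and $O(\sigma)$ in $L^4$.

*Step 3: Nondegeneracy.* The coefficient of $x^2-1$ in the Hermite expansion of $\log x^2$ is one. The Schur product theorem therefore gives
$$\operatorname{Var}(\varepsilon_j^0)\succeq2\,\Upsilon\circ\Upsilon\succeq2I/L.$$
So each of the three blocks in $D_l^0$ contributes an independent centered vector with covariance at least $c\tau^2I$.

Expand $\sum_lx_l$ into terms that involve one block or two distinct blocks. Terms that belong to different sets of blocks are uncorrelated. The pair of blocks $(l+1,l+4)$ occurs only in $x_l$, through
$$\frac{12}{5h^2}\,\alpha^\top\Big\{\sum_aw_a(lh)\Gamma_a\Big\}\alpha'.$$
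Here $\alpha$ is the contribution of block $l+4$ to $D^0_{l+1}$, and $\alpha'$ is that of block $l+1$ to $D_l^0$. Keeping only these terms and using Assumption 5,
$$s_G^2:=\operatorname{Var}\Big(\frac1n\sum_lx_l\Big)\ge\frac{c\sigma^2}{n^2}\sum_l\Big\|\sum_aw_a(lh)\Gamma_a\Big\|_F^2\ge\frac{c\sigma^2}n.$$

A centered 3-dependent array with bounded fourth moments, whose row sums have variance at least $cn$, satisfies the central limit theorem (Berk, 1973, applied along subsequences). Applying this to $x_l/\sigma$ gives $n^{-1}\sum_lx_l/s_G\xrightarrow{d}\mathrm N(0,1)$.

*Step 4: Studentization.* The statistic $n^{-2}\sum_{|l-l'|\le3}x_lx_{l'}$ has mean $s_G^2$ and variance $O(\sigma^4/n^3)$. Steps 1 and 2 give $n^{-1}\sum_l(\widehat x_l-x_l)^2=o_p(\sigma^2)$. By Cauchy–Schwarz, $\widehat s_G^{\,2}/s_G^2\to1$ in probability. This proves the limit law.

For the stated choice of $k$, we have $h\sim h_*/\log T$ and, eventually,
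$$\rho_{T,m}\le v_h\le C(\log T)^{5/2}\rho_{T,m}\to0.$$
Moreover $h^{2H}=o(\rho_{T,m})$, and $k^{-3/2}=o(\rho_{T,m})$ by (13). The bandwidth conditions hold.

Corollary 2 follows by applying Theorem 5 to the signed net contrast, and to each entry of $M$ with a union bound. ∎

## References

Barigozzi, M. and Brownlees, C. (2019). NETS: Network estimation for time series. *Journal of Applied Econometrics*, 34, 347–364.

Berk, K. N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. *Annals of Probability*, 1, 352–354.

Diebold, F. X. and Yilmaz, K. (2012). Better to give than to receive: Predictive directional measurement of volatility spillovers. *International Journal of Forecasting*, 28, 57–66.

Fujisaki, M., Kallianpur, G., and Kunita, H. (1972). Stochastic differential equations for the non linear filtering problem. *Osaka Journal of Mathematics*, 9, 19–40.

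Garcez Vicente, A. L. and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

Geiger, P., Zhang, K., Gong, M., Janzing, D., and Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *International Conference on Machine Learning*. arXiv:1411.3972.

Hipp, R. (2020). On causal networks of financial firms: Structural identification via non-parametric heteroskedasticity. Bank of Canada Staff Working Paper 2020-42.

Jalali, A. and Sanghavi, S. (2012). Learning the dependence graph of time series with latent factors. *International Conference on Machine Learning*.

Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

Nolte, G., Ziehe, A., Nikulin, V. V., Schlögl, A., Krämer, N., Brismar, T., and Müller, K.-R. (2008). Robustly estimating the flow direction of information in complex physical systems. *Physical Review Letters*, 100, 234101.

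Pennig, L., Mogensen, S. W., and Kilbertus, N. (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 4, 69–72.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*, 85, 777–792.

Rothenhäusler, D., Heinze, C., Peters, J., and Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *Advances in Neural Information Processing Systems*. arXiv:1506.02494.

Song, X. (2026). Network realized GARCH–Itô models: Volatility spillovers with high-frequency identification. arXiv:2609.29515.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics*, 222, 393–410.

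Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli*, 21, 2393–2418.

Wang, Y., Wang, W., Li, H., Gong, M., and Zhang, K. (2026). Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.

Winkler, I., Panknin, D., Bartz, D., Müller, K.-R., and Haufe, S. (2016). Validity of time reversal for testing Granger causality. *IEEE Transactions on Signal Processing*, 64, 2746–2760.
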